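# Forecasting under Unknown Memory: The Optimality of Half-Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts from fractionally integrated models often improve when the memory parameter is set to $d=1/2$ instead of being estimated. This finding of Hassler and Pohle (2019) has lacked a theoretical explanation.

We show that the forecasting problem itself singles out $d=1/2$ once all time scales count equally, that is, once horizon $h$ receives a weight of about $1/h$. For every sequence of numbers, the weighted squared errors that half-differencing makes in forecasting future averages add up to at most twice the sum of squares of the data. The constant 2 cannot be lowered. For explicit weights between $1/(h+1)$ and $1/h$, no other method attains it, linear or not.

The advantage is not confined to the worst case. For every stationary process, up to a boundary term, using $d\in(0,1)$ instead of $1/2$ costs $(2d-1)^2/(2d(1-d))$ times the variance located at the time scales under evaluation. A similar law holds for point forecasts. On all mixtures of AR(1) processes with nonnegative coefficients, half-differencing stays within a factor $1/\log 2$ of the best linear forecast, and no fixed linear rule achieves a smaller factor.

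## 1 Introduction

Inflation, volatility and many other economic series are too persistent for a low-order stationary autoregression, yet they revert too strongly for a random walk. Fractional integration [FI] of order $d$ fills the gap between these models. A forecaster who uses it must supply a value of $d$, which is hard to estimate. There may not even be a true value, since the persistence can stem from aggregation (Granger, 1980) or from regime changes (Diebold and Inoue, 2001).

The evidence on whether FI models pay off is divided. Ray (1993) and Crato and Ray (1996) see little gain over long autoregressions, whereas Bhardwaj and Swanson (2006) find gains in large samples. Vera-Valdés (2017) reports that autoregressive fractionally integrated moving average [ARFIMA] models forecast well even when the memory is not fractional. Hassler and Pohle (2019) obtain their best overall results by imposing $d=1/2$, with gains that tend to grow with the horizon. They motivate this value as a compromise between $I(0)$ and $I(1)$. They leave open whether selecting $d$ by predictive performance, or combining several values, would do better.

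Theoretical work on FI forecasts, such as Godet (2007) or Chan, Huang and Ing (2013), assumes that the data have some memory parameter. It gives no reason to prefer a fixed value. Our approach is closer to minimax prediction, which goes back to Grenander (1957); see also Hosoya (1978). Grenander reduced the prediction of a single linear functional under a variance bound to an eigenvalue problem. For arbitrary bounded sequences of length $n$, Drucker (2013) showed that an average over a randomly chosen horizon can be forecast with squared error $O(1/\log n)$. Qiao and Valiant (2019) proved that this order is optimal, and Chen, Valiant and Valiant (2020) compute approximately best linear rules for such problems by semidefinite programming. To our knowledge, no optimality property of half-differencing has been derived in either literature.

Our first contribution is an exact characterization of the FI(1/2) forecast that needs no assumption on the data. It rests on a finite-sample identity: for any series, the weighted squared errors of the FI($d$) forecast add up to the sum of squares of the data divided by $2d(1-d)$, less an end-of-sample term. We deduce that FI(1/2) is minimax among all forecasting methods and, for explicit weights, the only minimax method (Theorem 1). The underlying reason is that minimax forecasting over many horizons is equivalent to Hardy's inequality, whose extremal sequence $j^{-1/2}$ decays like the impulse response of an $I(1/2)$ process.

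Our second contribution is a comparison for each individual process. Theorem 2 covers all ARFIMA forecasts with $0<d<1$, their combinations, and smoothers whose bandwidth is proportional to the horizon. Up to a boundary term, each of them trails FI(1/2) by a fixed multiple of the variance in the relevant frequency band, and the multiple does not depend on the process. This answers both questions of Hassler and Pohle for wide ranges of horizons. Theorem 3 gives the sharp price of using FI(1/2) instead of the true model for mixtures of AR(1) processes.

Third, we extend the results to slowly moving parameter estimates, rolling windows and an estimated mean.

Section 2 derives the identity and Section 3 the minimax results. Section 4 compares methods, Section 5 deals with estimation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Decomposing the sum of squares

Let $y_1,y_2,\ldots$ be arbitrary real numbers, measured from some reference level. As in FI models of type II, we set $y_t=0$ for $t\le0$. An unknown level is treated in Section 5. The target at origin $t$ and horizon $h$ is the average $h^{-1}(y_{t+1}+\dots+y_{t+h})$, for example inflation over the next $h$ months. Point forecasts follow in Section 4.

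A *method* assigns to every pair $(t,h)$ with $h\ge1$ and $t+h\ge1$ a forecast, which may be any function of $(y_s)_{s\le t}$. It may estimate parameters, select models or test for breaks. We denote its error by $e_{t,h}$. Given weights $\omega_h\ge0$, its loss up to date $n$ is

$$
\mathcal L_n=\sum_{s=1}^n\sum_{h=1}^\infty\omega_h\,e_{s-h,h}^2 .
$$

The sum includes origins before the sample. This convention matters only for the exact identity below and for uniqueness in Theorem 1.

Our main interest is in weights $\omega_h\sim1/h$, which give the same importance to each doubling of the horizon. Empirical studies use them implicitly when they report a geometric grid, such as $h=1,3,6,12,24,48$ in Hassler and Pohle (2019).

A linear model with impulse responses $\psi_0=1,\psi_1,\ldots$ defines residuals $x_t$ through $y_t=\sum_{j\ge0}\psi_jx_{t-j}$, with $x_t=0$ for $t\le0$. It forecasts by setting future residuals to zero. With $\Psi_j=\psi_0+\dots+\psi_j$, its errors are

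$$
e_{s-h,h}=\frac1h\sum_{j=0}^{h-1}\Psi_j\,x_{s-j}. \tag{1}
$$

The FI($d$) method takes the $\psi_j$ from the expansion of $(1-L)^{-d}$ in the lag operator $L$, so that

$$
\psi_j=\frac{\Gamma(j+d)}{\Gamma(d)\,j!},\qquad \psi_{j+1}=\frac{j+d}{j+1}\,\psi_j,\qquad \Psi_j=\frac{j+d}{d}\,\psi_j . \tag{2}
$$

**Proposition 1.** *Let $0<d<1$ and use the weights*

$$
\omega_h(d)=\frac{h\,(2h+d)}{2(h+1)(h+d)(h+d-1)}\sim\frac1h .
$$

*For every series and every $n$, the FI($d$) method satisfies*

$$
2d(1-d)\,\mathcal L_n+d\sum_{h=1}^\infty\frac{h}{h+1}\,e_{n-h,h}^2=\sum_{t=1}^ny_t^2 .
$$

PROOF See Appendix.

Apart from the end-of-sample term, the dynamics of a series determine only how the loss is distributed over the horizons. The total is the sum of squares divided by $2d(1-d)$, and this divisor is largest at $d=1/2$. The weights still depend on $d$ at short horizons, however. The next two sections compare methods under common weights.

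## 3 Choosing the memory parameter

We say that a method *guarantees* the constant $M$ if $\mathcal L_n\le M\sum_{t\le n}y_t^2$ for every series and every $n$. We first find the best guarantee for arbitrary weights, not all zero. Let $W_j=\sum_{h>j}\omega_h/h^2$ and

$$
M(\omega)=\sup_a\ \frac{\sum_{j\ge0}W_j\,(a_0+\dots+a_j)^2}{\sum_{j\ge0}a_j^2},
$$

where $a$ ranges over the nonzero sequences with finite support. This is the best constant in a weighted Hardy inequality.

**Proposition 2.** *No method guarantees a constant below $M(\omega)$. If $M(\omega)<\infty$, then $M(\omega)$ is guaranteed by the linear model with*

$$
\psi_0=1,\qquad \psi_{j+1}=\psi_j-\frac{W_j\Psi_j}{M(\omega)} .
$$

PROOF See Appendix.

The lower bound uses moving averages as least favorable processes, as in Grenander (1957). For $\omega_h\sim1/h$ we have $W_j\sim1/(2j^2)$, which is one half of the weight in Hardy's classical inequality with constant 4. This leads to the main result. Define

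$$
\omega_h^*=\omega_h(1/2)=\frac{h(4h+1)}{(h+1)(4h^2-1)},\qquad\text{so that}\qquad\frac1{h+1}<\omega_h^*<\frac1h .
$$

**Theorem 1.**

*(a) Under the weights $\omega_h^*$, and hence under the weights $1/(h+1)$, the FI(1/2) method guarantees the constant 2.*

*(b) Under any weights with $h\omega_h\to1$, no method guarantees a constant below 2.*

*(c) Under the weights $\omega_h^*$, FI(1/2) is the only method that guarantees the constant 2.*

PROOF See Appendix.

Part (a) allows for any memory, for trends, breaks and outliers. Part (c) says that a method which departs from FI(1/2) in a single forecast after a single history exceeds the bound on some series. The proof adapts two devices from the theory of optimal Hardy weights, namely positive solutions and logarithmic cut-offs; see Keller, Pinchover and Pogorzelski (2018).

One might suspect that the harmonic weights were chosen to favor FI(1/2). In fact they emerge, together with the method, when the forecaster is free to choose the weights.

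**Proposition 3.** *Let $n\ge8$ and consider the pairs $(t,h)$ with $t\ge0$ and $t+h\le n$.*

*(a) Draw such a pair, independently of the data, with probability proportional to $1/(h+1)$. For every random series with $\mathrm E\,y_t^2\le1$ for all $t\le n$, the FI(1/2) method has $\mathrm E\,e_{t,h}^2\le2/(\log n-2)$.*

*(b) There is a random series with $\mathrm E\,y_t^2\le1$ for all $t\le n$ on which every method has $\mathrm E\,e_{t,h}^2\ge2/(\log n+5)$ at every pair.*

PROOF See Appendix.

Randomizing over time scales is the idea of Drucker (2013). His forecast repeats the most recent average. For sequences in $[-1,1]$ its bound has the leading constant $4\log2\approx2.77$ instead of 2.

## 4 Comparing forecasting methods

A minimax method may do poorly away from the worst case, so we now fix the process. Let $\{y_t\}$ be covariance stationary with mean zero and an arbitrary spectral measure $F$, folded onto $[0,\pi]$. The target is either the average as before, in which case we set $\iota=0$, or the single value $y_{t+h}$, in which case we set $\iota=1$.

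A *linear rule* forecasts by $\sum_{j\ge0}b_{h,j}y_{t-j}$ with fixed, real, absolutely summable coefficients. Its error is a filter applied to $y_{t+h}$. We write $g_h(\lambda)$ for the value of this filter at $L=e^{-i\lambda}$. The mean squared error [MSE] is then $\mathrm{MSE}_h=\int|g_h|^2dF$. We call a rule *scale-free* if it meets the following condition, which does not involve the process.

**Assumption 1.** *There are constants $C$ and $\eta\in(0,1]$ such that*

$$
|g_h(\lambda)|\le C(h\lambda)^{\eta}\ \text{ for }h\lambda\le1,\qquad |g_h(\lambda)-\iota|\le C(h\lambda)^{-\eta}\ \text{ for }h\lambda\ge1 .
$$

*Moreover, there is a function $G$ such that $g_h(\lambda)\to G(u)$ whenever $\lambda\to0$ and $h\lambda\to u\in(0,\infty)$.*

Moving averages and exponential smoothers with a bandwidth proportional to $h$ are scale-free. So is any finite combination of scale-free rules with weights adding up to one.

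An *ARFIMA rule* uses the impulse responses of $\psi(z)=(1-z)^{-d}c(z)$. Here $c$ is a ratio of real polynomials without zeros in $|z|\le1$, and $c(0)=1$. A star marks the pure FI(1/2) rule. For a range of horizons $1\le h_1\le h_2$, define the excess loss and the associated frequency band by

$$
X=\sum_{h=h_1}^{h_2}\frac{\mathrm{MSE}_h-\mathrm{MSE}_h^*}{h},\qquad \mathcal B=\Big[\frac1{h_2},\frac1{h_1}\Big].
$$

**Theorem 2.**

*(a) For every scale-free rule there is a bounded function $\varrho\ge0$, tending to zero at $0$ and at $\infty$, such that for all $F$, $h_1$ and $h_2$*

$$
\big|X-K\,F(\mathcal B)\big|\le\mathcal E(F):=\int\big(\varrho(h_1\lambda)+\varrho(h_2\lambda)\big)\,dF(\lambda), \tag{3}
$$

*where $K=\int_0^\infty|G(u)-G^*(u)|^2\,du/u$.*

*(b) Every ARFIMA rule with $0<d<1$ is scale-free. Whatever its short memory component, $K$ equals*

$$
K(d)=\frac{(2d-1)^2}{2d(1-d)}\quad\text{for averages},
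$$

$$
K(d)=\sum_{k=0}^\infty\frac{(d-\frac12)^2}{(k+\frac12)(k+d)(k+1-d)}\quad\text{for point forecasts}.
$$

*One function $\varrho$ serves for any compact set of such parameters with bounded orders.*

*(c) For every ARFIMA rule with $d=0$ or $d=1$ there are constants $c_0>0$ and $C$ such that for all $F$, $h_1$ and $h_2$*

$$
X\ge c_0\int_{\mathcal B}\log\min\Big\{\frac1{h_1\lambda},\,h_2\lambda\Big\}\,dF(\lambda)-C\,\mathrm{Var}(y_t).
$$

PROOF See Appendix.

The mechanism is the one behind Calderón's formula in wavelet analysis. Under the measure $dh/h$ all frequencies contribute alike. A scale-free rule therefore fares on any process as it does on $1/f$ noise, for which FI(1/2) is the correct model.

The boundary term $\mathcal E(F)$ measures the variance at time scales comparable to $h_1$ or $h_2$. It is a small fraction of the total variance for most choices of these horizons, since for every $F$ and every $A>1$

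$$
\sum_{h\ge1}\frac1h\,F\Big(\Big[\frac1{Ah},\frac Ah\Big]\Big)\le(1+2\log A)\,\mathrm{Var}(y_t).
$$

The term cannot be dropped. For an exact FI($d$) process with fixed $d<1/2$, the true model is best at every horizon. In that case the variance within any wide band sits at its upper edge.

As an example, take $y_t=(1-(1-1/\tau)L)^{-\delta}\varepsilon_t$ with white noise $\varepsilon_t$ and $\delta>1/2$. Scale it to unit variance and add independent white noise of any fixed variance. If $1\ll h_1\ll\tau\ll h_2$, then $\mathcal E(F)\to0$ and $F(\mathcal B)\to1$, so $X\to K(d)$ for every $\delta$. For $\delta=0.9$ the signal behaves like an $I(0.9)$ process at all scales well below $\tau$. Nevertheless FI(0.9) loses to FI(1/2), by $3.56$ in the case of averages. In contrast, $K(0.4)=K(0.6)\approx0.08$. This flat minimum supports the conjecture of Hassler and Pohle (2019) that the precise value near $1/2$ matters little.

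Their two open questions now have answers whenever the boundary term is negligible relative to $F(\mathcal B)$. Minimizing the loss over $d$ in a compact subset of $(0,1)$ that contains $1/2$ returns $1/2$ in the limit, regardless of the process. And since $K\ge0$ for all scale-free rules, no fixed combination of such FI forecasts improves on FI(1/2) to first order.

Next we compare FI(1/2) with a forecaster who knows the process. Let $\mathcal M$ be the class of stationary processes with autocovariances $\gamma(k)=\int_{[0,1)}\rho^k\,d\nu(\rho)$ for some finite measure $\nu$. It contains white noise, all FI($d$) processes with $0<d<1/2$, the aggregates of Granger (1980), and noisy two-state Markov switching with persistent regimes. Let $\mathrm{MSE}_h^{\rm opt}$ belong to the best linear forecast of the average.

**Theorem 3.** *For every process in $\mathcal M$,*

$$
\sum_{h\ge1}\omega_h^*\,\mathrm{MSE}_h^*\le\frac1{\log2}\sum_{h\ge1}\omega_h^*\,\mathrm{MSE}_h^{\rm opt}.
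$$

*No linear rule satisfies this inequality on all of $\mathcal M$ with a smaller constant.*

PROOF See Appendix.

Thus a rule that estimates nothing is never more than 45 percent worse than the best linear forecast, from white noise up to the vicinity of a unit root.

## 5 Estimating the parameters and the mean

In practice parameters are re-estimated at each origin. Theorem 2 carries over if the estimates move slowly. We return to individual series and allow either target.

Let $\Theta$ be a compact parameter set as in Theorem 2(b). Divide the dates $1,\ldots,NB$ into $N$ blocks of length $B$. Let $F_k$ be the periodogram measure of block $k$, with density $(\pi B)^{-1}|\sum_{t\in\text{block }k}y_te^{-it\lambda}|^2$ on $[0,\pi]$. At origin $t$ we use the ARFIMA rule with parameter $\theta_t\in\Theta$. Let $\theta^{(k)}$ be the first of these parameters in block $k$, and $d^{(k)}$ its memory parameter.

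**Proposition 4.** *Fix $h_1\le h_2$ and $\epsilon>0$. There are $B_0$ and $\delta>0$ such that the following holds for all $B\ge B_0$, all $N$ and all series with $|y_t|\le1$. If the distance between $\theta_t$ and the value $\theta^{(k)}$ of its block is at most $\delta$ on average over $t$, then*

$$
\bigg|\frac1{NB}\sum_{t=1}^{NB}\sum_{h=h_1}^{h_2}\frac{e_{t,h}^2-(e_{t,h}^{*})^2}{h}-\frac1N\sum_{k=1}^NK(d^{(k)})\,F_k(\mathcal B)\bigg|\le\epsilon+\frac1N\sum_{k=1}^N\mathcal E(F_k).
$$

PROOF See Appendix.

The $\theta_t$ may depend on the data in any way, even on future data. Up to the boundary term, a slowly moving estimator of $d$ can therefore only lose against $d=1/2$. Slowly moving autoregressive coefficients added to $d=1/2$ are harmless, because $K(1/2)=0$.

Finally, consider forecasts of averages from a rolling window. At origin $t\ge T$, subtract an estimate $\widehat\mu_t$ from the last $T$ observations, apply FI(1/2) to them, and add $\widehat\mu_t$ back.

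**Proposition 5.** *Let $y_1,\ldots,y_n$ have range $D$ and sample variance $\widehat\sigma^2=n^{-1}\sum_t(y_t-\bar y)^2$. If each $\widehat\mu_t$ lies between the smallest and the largest observation, then for every $H$*

$$
\bigg(\frac1n\sum_{h=1}^H\sum_{t=T}^{n-h}\omega_h^*\,e_{t,h}^2\bigg)^{1/2}\le\sqrt2\,\widehat\sigma+\frac{2D}{\pi}\sqrt{\frac HT}.
$$

*The condition on $\widehat\mu_t$ holds for the window mean and for the regression estimator of Robinson (1994) with $d=1/2$.*

PROOF See Appendix.

## 6 Concluding remarks

When all time scales count equally, the choice $d=1/2$ solves three different problems. It is minimax over all methods and all series. It is the best scale-free rule for each process whose variance lies well inside the evaluated band. And it has the smallest worst-case relative loss among fixed linear rules on mixtures of AR(1) processes. None of this requires the data to be fractionally integrated, so the forecasting success of FI(1/2) is not by itself evidence that they are.

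The results have limits. They concern losses summed over horizons, and another method may be better at any single horizon. A correctly specified model also remains better on its own process. Proposition 4 does not cover estimates whose autoregressive order grows without bound or whose roots approach the unit circle. A process-by-process comparison with such long autoregressions remains open, although Theorem 1 applies to them.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line. For $d=1/2$, log-convexity of the gamma function gives $\psi_j^2\ge1/(\pi(j+\frac12))$ for $j\ge0$ and $\psi_j^2\le1/(\pi j)$ for $j\ge1$. By (2),

$$
\Psi_j^2\ge\frac{4j+2}{\pi},\qquad\Psi_{h-1}=2h\psi_h\le2\sqrt{h/\pi}. \tag{4}
$$

**Proof of Proposition 1.** We prove an identity for any linear model with $1=\psi_0\ge\psi_1\ge\dots\ge0$. Put

$$
A_j=\frac{\psi_j-\psi_{j+1}}{\Psi_j},\qquad U_j=\frac{\psi_{j+1}}{\Psi_j}.
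$$

Both lie in $[0,1/(j+1)]$, and $U_j$ is nonincreasing. Define

$$
Q_s=\sum_{h\ge1}(A_{h-1}-A_h)\,h^2e_{s-h,h}^2,\qquad V_s=\sum_{h\ge1}(U_{h-1}-U_h)\,h^2e_{s-h,h}^2\ge0,
$$

with $V_0=0$. By (1), $he_{s-h,h}$ does not depend on $h$ for $h\ge s$, so both series converge.

Regard $Q_s$, $V_s$ and $V_{s-1}$ as symmetric quadratic forms in $(x_{s-j})_{j\ge0}$. The sums over $h$ telescope. For $j\le k$, the entries at $(j,k)$ are therefore

$$
\Psi_j(\psi_k-\psi_{k+1}),\qquad\Psi_j\psi_{k+1},\qquad\Psi_{j-1}\psi_k, \tag{5}
$$

respectively, where $\Psi_{-1}=0$. The entry of $Q_s+V_s-V_{s-1}$ is thus $\psi_j\psi_k$, which is the entry of $y_s^2$. Summing over $s$ gives

$$
\sum_{s=1}^nQ_s+V_n=\sum_{t=1}^ny_t^2 . \tag{6}
$$

For FI($d$), (2) yields $A_j=d(1-d)/((j+1)(j+d))$ and $U_j=d/(j+1)$. Hence $h^2(A_{h-1}-A_h)=2d(1-d)\omega_h(d)$ and $h^2(U_{h-1}-U_h)=dh/(h+1)$. ∎

**Proof of Proposition 2.**

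Step 1) Let $\varepsilon_t$ be independent symmetric signs for $t\ge1$ and zero before. Let $y_t=\sum_ja_j\varepsilon_{t-j}$ with $a$ of finite support. A forecast made at $t\ge0$ is independent of the later signs, so

$$
\mathrm E\,e_{t,h}^2\ge h^{-2}\sum_{j<h}(a_0+\dots+a_j)^2 .
$$

By Fatou's lemma, $\liminf n^{-1}\mathrm E\,\mathcal L_n\ge\sum_jW_j(a_0+\dots+a_j)^2$. Since $\mathrm E\,y_t^2\le\sum_j a_j^2$, every guaranteed constant is at least $M(\omega)$.

Step 2) Let $M=M(\omega)<\infty$. Summation by parts in the recursion gives

$$
\frac1M\sum_{j\le m}W_j\Psi_j^2=\sum_{j\le m}\psi_j^2-\psi_{m+1}\Psi_m .
$$

If $\psi_{m+1}$ were the first negative term, then $a=(\psi_0,\ldots,\psi_m,0,\ldots)$ would contradict the definition of $M$. So the $\psi_j$ are nonnegative, and by the recursion they are nonincreasing. Now (6) applies with $A_j=W_j/M$ and reads $\mathcal L_n/M+V_n=\sum_{t\le n}y_t^2$, where $V_n\ge0$. ∎

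**Proof of Theorem 1.** Part (a) follows from Proposition 1. For (b), note that $W_j\sim1/(2j^2)$ and take $a_j=(j+1)^{-1/2}$ for $j<N$. The numerator in $M(\omega)$ is at least $(2+o(1))\log N$, and the denominator is $(1+o(1))\log N$. Proposition 2 gives the claim.

We prove (c) in three steps. Suppose that a method guarantees 2, and mark the errors of FI(1/2) by a star.

Step 1) The zero series shows that the method forecasts zero at all origins $t\le0$, as FI(1/2) does. Let $t\ge1$ and assume inductively that the two methods agree at all earlier origins. By (6), the loss of FI(1/2) is $2\sum_{s\le n}y_s^2-2V_n$. Cancelling the common terms, we obtain for every series and every $n>t$

$$
\sum_{r\ge t,\ r+h\le n}\omega_h^*\,e_{r,h}^2\le\sum_{r\ge t,\ r+h\le n}\omega_h^*\,(e^*_{r,h})^2+2V_n . \tag{7}
$$

Step 2) Fix $y_1,\ldots,y_t$ with FI(1/2) residuals $x_1,\ldots,x_t$, and let $m=x_1+\dots+x_t$. For $N>t$ put $\Lambda=\sum_{t<s\le N}1/s$. Continue the series by choosing the residuals

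$$
x_s=-\frac{m}{s\Lambda}\quad(t<s\le N),\qquad x_s=0\quad(s>N).
$$

The residuals then add up to zero. Only the entries (5) with $n-N\le j\le k<n$ contribute to $V_n$, and each of them tends to $2/\pi$ as $n\to\infty$. Hence $V_n\to(2/\pi)(\sum_sx_s)^2=0$.

For $r\ge N$ we have $e^*_{r,h}=0$. For $t\le r<N$, (1) and (4) give

$$
|e^*_{r,h}|\le\frac{2|m|}{\Lambda\sqrt h}\log\Big(1+\frac hr\Big).
$$

Since $\log(1+u)/u$ is decreasing and square integrable on $(0,\infty)$, we have $\sum_hh^{-2}\log^2(1+h/r)\le C/r$. Also $\sum_{t\le r<N}1/r\le2\Lambda$. Therefore

$$
\sum_{r\ge t}\sum_{h\ge1}\omega_h^*(e^*_{r,h})^2\le\frac{Cm^2}{\Lambda}.
$$

Step 3) Let $n\to\infty$ in (7). For each $h$, both $e_{t,h}^2$ and $(e^*_{t,h})^2$ are at most $Cm^2/(\Lambda\omega_h^*)$. The difference of the two errors is the difference of the two forecasts at origin $t$, which does not depend on $N$. Since $\Lambda\to\infty$ as $N\to\infty$, the forecasts coincide. This completes the induction. ∎

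**Proof of Proposition 3.** The weights of all pairs add up to $\sum_{h\le n}(n-h+1)/(h+1)\ge n(\log n-2)$, so (a) follows from Theorem 1(a).

For (b), take the type II FI(1/2) process whose innovations are independent symmetric signs divided by $\sqrt S$. Here $S=\sum_{j<n}\psi_j^2\le1+(1+\log n)/\pi$. Then $\mathrm E\,y_t^2\le1$ for $t\le n$. As in the proof of Proposition 2, and by (4),

$$
\mathrm E\,e_{t,h}^2\ge\frac{1}{Sh^2}\sum_{j<h}\Psi_j^2\ge\frac2{\pi S}\ge\frac2{\log n+5}.\qquad∎
$$

**Proof of Theorem 2.** Write $z=e^{-i\lambda}$ and $m(u)=\min(u,1/u)$.

Step 1) We show that ARFIMA rules with $0<d<1$ are scale-free. Their error filters for points and for averages are

$$
p_h=\frac1{\psi(z)}\sum_{j<h}\psi_jz^j,\qquad \bar p_h=\frac1h\sum_{k=1}^hz^{h-k}p_k=\frac1{h\,\psi(z)}\sum_{j<h}\Psi_jz^j .
$$

The coefficients of $c$ decay geometrically, so Stirling's formula gives $\psi_j=c(1)j^{d-1}/\Gamma(d)+O(j^{d-2})$. In particular, $\psi_j-\psi_{j+1}=O(j^{d-2})$. Also $|1/\psi(z)|\le C\lambda^d$. It follows that $|p_h|$ and $|\bar p_h|$ are at most $C(h\lambda)^d$.

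For $\lambda>0$, summation by parts gives $|\sum_{j\ge h}\psi_jz^j|\le Ch^{d-1}/\lambda$. Thus $|p_h-1|\le C(h\lambda)^{d-1}$ for all $h$. Averaging yields $|\bar p_h|\le\pi/(h\lambda)+C(h\lambda)^{d-1}$. This proves the bounds of Assumption 1.

As $\lambda\to0$ and $h\lambda\to u$, convergence of Riemann sums gives $p_h\to P_d(u)$ and $\bar p_h\to P_{d+1}(u)/(iu)$, where

$$
P_a(u)=\frac{(iu)^a}{\Gamma(a)}\int_0^1x^{a-1}e^{-iux}\,dx=\frac{i^a}{\Gamma(a)}\int_0^uv^{a-1}e^{-iv}\,dv .
$$

The limits do not involve $c$. On compact parameter sets the bounds are uniform, and the limits also hold along convergent sequences of parameters.

Step 2) We prove (3) with $K_0=\int_0^\infty(|G|^2-|G^*|^2)\,du/u$ in place of $K$. Let $D_h=|g_h|^2-|g_h^*|^2$, so that $X=\int\sum_{h=h_1}^{h_2}h^{-1}D_h\,dF$. Assumption 1 gives $|D_h(\lambda)|\le Cm(h\lambda)^\eta$ for some $\eta\in(0,1]$. For $\lambda>0$,

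$$
S(\lambda):=\sum_{h\ge1}\frac{D_h(\lambda)}h=\int_0^\infty\frac{D_{\lceil u/\lambda\rceil}(\lambda)}{\lambda\lceil u/\lambda\rceil}\,du .
$$

The function $m(u)^\eta/u$ is nonincreasing and integrable, so a multiple of it dominates the integrand. Hence $S$ is bounded and $S(\lambda)\to K_0$ as $\lambda\to0$.

If $\lambda>1/h_1$, the sum over $h_1\le h\le h_2$ is at most $C(h_1\lambda)^{-\eta}$ in absolute value. If $\lambda<1/h_2$, it is at most $C(h_2\lambda)^\eta$. If $\lambda\in\mathcal B$, it differs from $S(\lambda)$ by at most $C(h_1\lambda)^\eta+C(h_2\lambda)^{-\eta}$, and $\lambda\le h_1\lambda\le1$. The claim follows with $\varrho(0)=0$ and

$$
\varrho(u)=Cm(u)^\eta+\mathbf 1_{\{u\le1\}}\sup_{0<\lambda\le u}|S(\lambda)-K_0| .
$$

For ARFIMA rules, Step 1 shows that $K_0$ is continuous in $d$ and that $S(\lambda)\to K_0$ uniformly on compact parameter sets. One $\varrho$ therefore serves for such a set.

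Step 3) We compute $K_0$ for ARFIMA rules. For $a\in\{d,d+1\}$ let

$$
J(a,s)=\int_0^\infty|P_a(u)|^2u^{-1-2s}\,du .
$$

By Step 1, $P_a(u)=O(u^a)$ at zero and $P_a(u)=O(1+u^{a-1})$ at infinity. So $J$ is analytic in the strip $\max(0,a-1)<\operatorname{Re}s<a$. Take a real $s$ in this strip with $b=2a-2s\in(0,1)$. Integration by parts gives

$$
J(a,s)=\frac1{s\,\Gamma(a)^2}\lim_{R\to\infty}\int_0^1x^{a-1}\int_0^Ru^{b-1}\cos\big(u(1-x)\big)\,du\,dx .
$$

The inner integral is bounded by $C(1-x)^{-b}$ and tends to $\Gamma(b)\cos(\pi b/2)(1-x)^{-b}$. The beta integral and the reflection formula now yield

$$
J(a,s)=\frac{\pi}{2s\,\sin(\pi(a-s))\,\Gamma(a)\,\Gamma(1-a+2s)} .
$$

By analytic continuation this holds on the whole strip.

For averages, $\int|G|^2du/u=J(d+1,1)=1/(2d(1-d))$. Subtracting the value 2 at $d=1/2$ gives $K(d)$.

For points, expansion at $s=0$ and the reflection formula give

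$$
J(d,s)=\frac1{2s}-\frac12\Big(\frac{\Gamma'}{\Gamma}(d)+\frac{\Gamma'}{\Gamma}(1-d)\Big)+O(s).
$$

By dominated convergence, $K_0=\lim_{s\downarrow0}\big(J(d,s)-J(\tfrac12,s)\big)$. The series for $\Gamma'/\Gamma$ turns this into

$$
K_0=\sum_{k\ge0}\Big(\frac{1}{2(k+d)}+\frac1{2(k+1-d)}-\frac1{k+\frac12}\Big)=K(d).
$$

Step 4) We show that $K_0=K$ for every scale-free rule $g$. Let $F_d$ be the spectral measure of the FI($d$) process with unit variance, where $1/4\le d<1/2$. For this process the FI($d$) rule is the best linear forecast, so its excess loss is at most that of $g$. Apply Step 2 to both rules, with a common $\varrho$ not depending on $d$. Taking $h_1=1$ and $h_2\to\infty$ gives

$$
\big(K_0-K(d)\big)\,F_d((0,1])\ge-2\int\varrho(\lambda)\,dF_d(\lambda).
$$

As $d\uparrow1/2$, the mass of $F_d$ concentrates near zero and $K(d)\to0$. Hence $K_0\ge0$ for every scale-free rule.

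For each real $\tau$, the rule with error filters $g_h^*+\tau(g_h-g_h^*)$ is scale-free as well. Therefore

$$
2\tau\operatorname{Re}\int_0^\infty(G-G^*)\,\overline{G^*}\,\frac{du}u+\tau^2K\ge0\quad\text{for all }\tau .
$$

The linear term must vanish, and $\tau=1$ gives $K_0=K$. This proves (a) and (b).

Step 5) Put $\kappa=0$ if $d=0$ and $\kappa=c(1)/c(z)$ if $d=1$. In both cases $\psi_j$ converges geometrically. So for some $r<1$, uniformly in $\lambda$,

$$
p_h=1-\kappa z^h+O(r^h),\qquad\bar p_h=\frac1h\sum_{k=0}^{h-1}z^k-\kappa z^h+O(1/h).
$$

For $h\lambda>1$ this gives

$$
D_h=|\kappa|^2-2\iota\operatorname{Re}(\kappa z^h)+O\big((h\lambda)^{-1/2}\big).
$$

Sums of $z^h/h$ over intervals of such $h$ are uniformly bounded, by summation by parts. For $h\lambda\le1$ we have $D_h\ge1-C(h\lambda+1/h)$ if $d=0$, and $D_h\ge-Ch\lambda$ if $d=1$.

Consequently $\sum_{h=h_1}^{h_2}D_h/h\ge-C$ for all $\lambda$. For $\lambda\in\mathcal B$ the sum is at least $\log(1/(h_1\lambda))-C$ if $d=0$, and at least $|\kappa|^2\log(h_2\lambda)-C$ if $d=1$. In the second case $|\kappa|$ is bounded away from zero. Integration with respect to $F$ proves (c). ∎

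**Proof of Theorem 3.**

Step 1) Apply Theorem 1(a) to $y_1,\ldots,y_n$, take expectations and divide by $n$. As the origin grows, the truncated forecast approaches the forecast from the infinite past in mean square. Fatou's lemma gives

$$
\sum_h\omega_h^*\,\mathrm{MSE}_h^*\le2\,\mathrm{Var}(y_t). \tag{8}
$$

Step 2) For the weights $\omega^*$ we have $W_j=1/((j+1)(2j+1))$. The optimal loss for an AR(1) process with coefficient $\rho\in[0,1)$ and unit variance is therefore

$$
\Phi(\rho)=\frac{1+\rho}{1-\rho}\sum_{k\ge1}\frac{(1-\rho^k)^2}{k(2k-1)} .
$$

By (8), $\Phi\le2$. Convergence of Riemann sums gives $\Phi(\rho)\to\int_0^\infty(1-e^{-x})^2x^{-2}dx=2\log2$ as $\rho\uparrow1$. We claim that $\Phi\ge2\log2$ throughout.

Let $f(x)=\sum_{k\ge1}x^k/(k(2k-1))$, so that $f(1)=2\log2$. Define

$$
q(\rho)=\frac{1+\rho}{\rho}\big(2f(\rho)-f(\rho^2)\big)=2+\sum_{k\ge1}q_k\rho^k .
$$

Direct calculation gives

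$$
\Phi(\rho)-2\log2=\rho\,\frac{q(1)-q(\rho)}{1-\rho} \tag{9}
$$

and

$$
kq_k=\frac4{4k^2-1}\quad(k\text{ odd}),\qquad kq_k=-\frac{12k^2}{(4k^2-1)(k^2-1)}\quad(k\text{ even}).
$$

The series $\sum kq_k$ converges absolutely. Letting $\rho\uparrow1$ in (9) shows that its sum is zero. Denote its partial sums by $s_k$. For odd $k\ge3$,

$$
kq_k+(k+1)q_{k+1}<\frac{4}{(2k-1)(2k+1)}-\frac{12}{(2k+1)(2k+3)}<0 .
$$

So $s_2>s_4>\cdots$, and these sums tend to zero and are thus positive. The odd partial sums are positive too, since the odd terms are. Hence $q'(\rho)=(1-\rho)\sum_{k\ge1}s_k\rho^{k-1}\ge0$, and (9) proves the claim.

Step 3) For a process in $\mathcal M$, the MSE of a linear rule is the $\nu$-integral of its MSEs for the AR(1) processes with unit variance. Therefore

$$
\sum_h\omega_h^*\,\mathrm{MSE}_h^{\rm opt}\ge\int\Phi\,d\nu\ge2\log2\cdot\mathrm{Var}(y_t).
$$

Together with (8), this proves the inequality.

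Step 4) Suppose that a linear rule satisfies the inequality with a constant $c_1$. Integrating over the AR(1) processes shows that its loss is at most $c_1\int\Phi\,d\nu$ on every process in $\mathcal M$.

For $0<d<1/2$, the FI($d$) process has autocorrelations $\Gamma(k+d)\Gamma(1-d)/(\Gamma(k+1-d)\Gamma(d))$; see Hosking (1981). These are the moments of the Beta$(d,1-2d)$ distribution, which concentrates at 1 as $d\uparrow1/2$. With unit variance, we thus have $\int\Phi\,d\nu\to2\log2$.

On the other hand, (2) gives $\Psi_j\ge(2j+1)\psi_j$ for this process. The loss of any linear rule is therefore at least

$$
\frac{\sum_jW_j\Psi_j^2}{\sum_j\psi_j^2}\ge\frac{\sum_j\frac{2j+1}{j+1}\psi_j^2}{\sum_j\psi_j^2}.
$$

The right side tends to 2, because $\psi_j\le1$ and $\sum_j\psi_j^2\to\infty$. Hence $c_1\ge1/\log2$. ∎

**Proof of Proposition 4.** For each $h\le h_2$, the coefficient sequence $(g_{h,j})_{j\ge0}$ of the error filter is a continuous function from $\Theta$ to $\ell^1$. By compactness it is bounded and uniformly continuous, and its tails are uniformly small. Since $|y_t|\le1$, Markov's inequality shows that replacing each $\theta_t$ by $\theta^{(k)}$ changes the average loss by at most $\epsilon/2$ if $\delta$ is small.

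Now fix a block. Set the series to zero outside it, and extend the sum of squared errors from the origins in the block to all integers. The errors are bounded, so this changes the sum by at most

$$
C\Big(h+\sum_j|g_{h,j}|\min(j,B)\Big),
$$

which is $o(B)$ uniformly. By Parseval's identity the new sum equals $B\int|g_h|^2dF_k$. The same argument applies to FI(1/2). It remains to apply (3) to each $F_k$ and to average over the blocks. ∎

**Proof of Proposition 5.** The FI(1/2) forecasts follow an autoregressive recursion whose coefficients, those of $1-(1-L)^{1/2}$, are nonnegative and add up to one. The forecast of the average is therefore $\sum_jb_{h,j}y_{t-j}$ with $b_{h,j}\ge0$ and $\sum_jb_{h,j}=1$.

The tail $\beta_h=\sum_{j\ge T}b_{h,j}$ equals the error at origin $T$ for the series of ones, whose residuals are $x_s=\psi_{s-1}$. By (1) and (4),

$$
\beta_h\le\Psi_{h-1}\psi_T\le\frac2\pi\sqrt{\frac hT}.
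$$

Compare the rolling forecast with the forecast that uses the entire past and the reference level $\bar y$. Both put the same weights on the last $T$ observations. Both put the remaining weight $\beta_h$ on numbers within the range of the data. So they differ by at most $\beta_hD$. Theorem 1(a) holds for every series, in particular for $y_t-\bar y$. The bound now follows from Minkowski's inequality and $\omega_h^*<1/h$.

Let $\pi_j$ be the coefficients of $(1-L)^{1/2}$. Robinson's estimator regresses the truncated half-differences of the window on $r_s=\sum_{j<s}\pi_j=\psi_{s-1}$. Its weight on the $i$th observation of the window is proportional to $r_i-\sum_{j=1}^{T-i}|\pi_j|r_{i+j}$. This is nonnegative, since $r_s$ is positive and decreasing and $\sum_{j\ge1}|\pi_j|=1$. The weights add up to one because the estimator reproduces constants. It is thus a convex combination of the observations. ∎

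## References

Bhardwaj, G. and N. R. Swanson (2006). An empirical investigation of the usefulness of ARFIMA models for predicting macroeconomic and financial time series. *Journal of Econometrics 131*, 539–578.

Chan, N. H., S.-F. Huang and C.-K. Ing (2013). Moment bounds and mean squared prediction errors of long-memory time series. *Annals of Statistics 41*, 1268–1298.

Chen, J. Y., G. Valiant and P. Valiant (2020). Worst-case analysis for randomly collected data. *Advances in Neural Information Processing Systems 33*. arXiv:1911.03605.

Crato, N. and B. K. Ray (1996). Model selection and forecasting for long-range dependent processes. *Journal of Forecasting 15*, 107–125.

Diebold, F. X. and A. Inoue (2001). Long memory and regime switching. *Journal of Econometrics 105*, 131–159.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory 5*(3).

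Godet, F. (2007). Linear prediction of long-memory processes: Asymptotic results on mean-squared errors. arXiv:0705.1927.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics 14*, 227–238.

Grenander, U. (1957). A prediction problem in game theory. *Arkiv för Matematik 3*, 371–379.

Hassler, U. and M.-O. Pohle (2019). Forecasting under long memory and nonstationarity. arXiv:1910.08202.

Hosking, J. R. M. (1981). Fractional differencing. *Biometrika 68*, 165–176.

Hosoya, Y. (1978). Robust linear extrapolations of second-order stationary processes. *Annals of Probability 6*, 574–584.

Keller, M., Y. Pinchover and F. Pogorzelski (2018). Optimal Hardy inequalities for Schrödinger operators on graphs. *Communications in Mathematical Physics 358*, 767–790.

Qiao, M. and G. Valiant (2019). A theory of selective prediction. *Proceedings of the 32nd Conference on Learning Theory*. arXiv:1902.04256.

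Ray, B. K. (1993). Modeling long-memory processes for optimal long-range prediction. *Journal of Time Series Analysis 14*, 511–525.

Robinson, P. M. (1994). Efficient tests of nonstationary hypotheses. *Journal of the American Statistical Association 89*, 1420–1437.

Vera-Valdés, J. E. (2017). On long memory origins and forecast horizons. arXiv:1712.08057.
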